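# Exact concentration exponents for the Graphical Nadaraya-Watson estimator

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction, motivation and notations · 2 Concentration properties · 3 Kernels with a shrinking bandwidth · 4 Size of the maximum error

## 1 Introduction, motivation and notations

### 1.1 Deviations of the Nadaraya-Watson estimator

Given observations $Y_j=f(X_j)+\epsilon_j$, the Nadaraya-Watson estimator predicts $f(x)$ by averaging the $Y_j$ with weights $K((x-X_j)/h)$; see [Tsy08]. Its stochastic error is known very precisely. Large and moderate deviation principles are given in [Lou99] and [MPT08]. The maximum error over a cube of $\mathbb R^d$ obeys a law of the logarithm: it is asymptotic to $\sqrt{2\log h^{-d}}$ times the largest standard deviation ([EM00], [DM04]). These results rely on the fact that nearby points $x$ use nearly the same weights.

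### 1.2 Latent Position Models

In a Latent Position Model [HRH02] every vertex has an unobserved position in $\mathbb R^d$. Given the positions, vertices at $x$ and $z$ are joined independently with probability $k(x,z)$, where $k$ is a symmetric kernel with values in $[0,1]$. The Graphical Nadaraya-Watson estimator $\hat f_{GNW}$ of Gjorgjevski [Gjo22] averages the labels of the neighbours of a vertex.

Suppose that $n$ labelled vertices have i.i.d. positions with density $p$, and put

$$c(x)=\int k(x,z)p(z)\,dz,\qquad D(x)=nc(x),\qquad b(x)=\frac1{c(x)}\int f(z)k(x,z)p(z)\,dz .$$

The main theorem of [Gjo22] states that for $|f|\le B$, Gaussian noise of variance $\sigma^2$ and $0<\delta<3B$,

$$P\big(|\hat f_{GNW}(x)-b(x)|\ge\delta\big)\le 6\exp\big(-H(B,\sigma^2)\,c(x)^2\delta^2n\big). \tag{1}$$

A version for one random position is also given there. For bounded noise, [Gjo23] obtains an exponent proportional to the expected degree $D(x)$, and leaves open whether Gaussian noise really requires $D(x)\gg\sqrt n$. The mean square deviation is bounded by a multiple of $1/D(x)$ in [Gjo23] and [GKBD24]. These are the closest results known to us. They concern one vertex at a time and do not identify the exponent.

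We determine the exponent, with matching upper and lower bounds, for the maximum error over many vertices. The theory of Section 1.1 does not apply, because two vertices at the same position may have very different neighbours. A union bound also gives the wrong answer in general, because the vertices share the labelled sample.

### 1.3 Notation, framework and main results

**Notation** The letter $\xi$ denotes a standard Gaussian variable, and $y_+=\max(y,0)$. We take $\sigma=1$. For general $\sigma>0$, divide $f$, $B$, $\delta$ and the errors by $\sigma$.

**Framework** The positions $X_1,\dots,X_n$ are i.i.d. with density $p$, and $Y_j=f(X_j)+\epsilon_j$ with $|f|\le B$ and $\epsilon_j$ standard Gaussian. There are $m\ge1$ unlabelled vertices, at positions $x_1,\dots,x_m$ with $c(x_i)>0$. Their edges are $a_{ij}=I(U_{ij}\le k(x_i,X_j))$, with $U_{ij}$ uniform on $[0,1]$. The $X_j$, $\epsilon_j$, $U_{ij}$, and the $x_i$ when they are random, are all independent. Set

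$$N_i=\sum_{j=1}^n a_{ij},\qquad \hat f_i=\frac1{N_i}\sum_{j=1}^n a_{ij}Y_j,\qquad M=\max_{1\le i\le m}|\hat f_i-b(x_i)|,$$

with $\hat f_i=0$ if $N_i=0$. Inequality (1) is a bound on $P(M\ge\delta)$ for $m=1$.

**Main results** Theorem 1 is nonasymptotic and holds for every kernel. It evaluates $\log P(M\ge\delta)$, up to lower order terms, for groups of vertices with similar connection probabilities. It gives the exact exponent in (1) (Corollary 1), and the exact exponent for $m$ random vertices under a fixed Hölder kernel with a sparsity factor (Corollary 2).

Our principal result, Theorem 2, treats the kernels $k(x,z)=\alpha K((x-z)/h)$ with $h\to0$, for which the bias vanishes. Let $D$ be the smallest expected degree, and write $\log m=L_1+L_2$ with $L_1=\min(\log m,\log h^{-d})$. If $\delta$ is bounded, $D\delta^2\to\infty$ and $\log m=O(D\delta^2)$, then

$$\log P(M\ge\delta)=-\Big(\sup_{0\le s\le1}\{D\,G_\alpha(s,\delta)-sL_2\}-L_1\Big)_++o(D\delta^2),$$

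where $G_\alpha$ is the explicit function (7). This one formula covers moderate and large deviations, in dense and sparse graphs.

Theorem 3 deduces the exact size of $M$. Suppose that $m\to\infty$, $L_1/\log m\to\theta>0$ and $\alpha\int K^2/\int K\to\rho$. If $D/\log m\to\infty$, then in probability

$$\frac{M}{\sqrt{2\log m/D}}\ \longrightarrow\ \Phi(\theta,\rho)=\begin{cases}1&\text{if }\rho\le\theta,\\ \sqrt{\theta\rho}+\sqrt{(1-\theta)(1-\rho)}&\text{if }\rho>\theta.\end{cases} \tag{2}$$

There is thus a phase transition at $\rho=\theta$. When $D$ is proportional to $\log m$, we identify the limit of $M$, which is not zero.

## 2 Concentration properties

In this section the kernel is arbitrary. Given the labelled sample, the unlabelled vertices fail independently, so the probability that one of them fails is comparable to the union bound truncated at $1$. We use $\min(1,y)\le y^s$ for $0\le s\le1$, and show by a change of measure that the best $s$ loses nothing to leading order. This device comes from Gallager's random coding bound [Gal65], whose tightness in coding theory is shown in [Gal73]. Lemmas 1 to 3 construct the change of measure. Lemmas 4 and 5 give the two bounds, and Theorem 1 combines them.

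For $\kappa,s\in[0,1]$ and $w\in\mathbb R$, let

$$F_s(\kappa,w)=(1-\kappa+\kappa e^w)^s,\qquad \pi(\kappa,w)=\frac{\kappa e^w}{1-\kappa+\kappa e^w}.$$

The exponent at $x$ is $\mathcal E_x=\min(\mathcal E_x^+,\mathcal E_x^-)$, where

$$\Lambda_x^\pm(s,\lambda,\delta)=n\log E\,F_s\big(k(x,X_1),\ \lambda[\pm(Y_1-b(x))-\delta]\big),$$

$$\mathcal E_x^\pm(\delta,\ell)=\sup_{0\le s\le1,\ \lambda\ge0}\{-\Lambda_x^\pm(s,\lambda,\delta)-s\ell\}.$$

It is nonnegative. As a function of $\ell\ge0$ it is nonincreasing and $1$-Lipschitz.

For a finite family $\mathcal C$ of positions, set

$$\Delta_{\mathcal C}(z)=\max_{x,x'\in\mathcal C}|k(x,z)-k(x',z)|,\qquad \operatorname{osc}(\mathcal C)=\frac{E\Delta_{\mathcal C}(X_1)}{\min_{x\in\mathcal C}c(x)}.$$

Given $\omega\in[0,1]$ and $A\ge1$, we call $\mathcal C$ an **$(\omega,A)$-cell** if $\operatorname{osc}(\mathcal C)\le\omega$ and, for every $u\in(0,1]$, it splits into at most $Au^{-A}$ families of oscillation at most $u$. For every kernel, any number of copies of one point form a $(0,1)$-cell.

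Until the end of the proof of Theorem 1, $\{x_0,x_1,\dots,x_m\}$ is an $(\omega,A)$-cell, where $x_0$ is a reference point. We write $c=c(x_0)$, $D=nc$ and $\ell=\log m$. Note that $c/2\le c(x_i)\le2c$. We fix $\eta\in(0,1)$ and $\delta_0>0$, and in Lemmas 2 to 5 we allow $0<\delta\le2\delta_0$. Constants $C,C_1,C_2$ depend only on $\eta,A,B,\delta_0$, and $C$ may change from line to line. We work with the sign $+$. The other sign follows by negating $f$ and the noise.

**Lemma 1** The following hold.

1. $e^{-|w|}\le F_s\le e^{|w|}$, $\ \kappa e^{-|w|}\le\pi\le\kappa e^{|w|}$, $\ 0\le\partial_\kappa\pi\le e^{|w|}$ and $\partial_w\pi=\pi(1-\pi)$.
2. $F_s(\kappa,w)\ge F_{s'}(\kappa,sw/s')$ if $s\le s'$ and $s'>0$.
3. $\partial_w^2F_s=s\pi(1-\pi+s\pi)F_s$, and $|\partial_w^2F_s|,|\partial_w^3F_s|\le4\kappa e^{2|w|}$.
4. $F_s(\kappa,w)\ge1+s\kappa w+\frac12s^2\kappa w_+^2$.

*Proof.* Part 1 follows from $\partial_\kappa\pi=e^w/(1-\kappa+\kappa e^w)^2$ and the fact that $1-\kappa+\kappa e^w$ lies between $1$ and $e^w$. Part 2 is Jensen's inequality for $y\mapsto y^{s/s'}$. Part 3 follows by differentiating $\partial_wF_s=s\pi F_s$. For part 4, $F_s$ is convex in $w$, with value $1$ and slope $s\kappa$ at $0$. For $w\ge0$ we have $\pi\ge\kappa$ and $F_s\ge1$, so $\partial_w^2F_s\ge s^2\kappa$. □

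For $0\le i\le m$, put

$$\kappa_i=k(x_i,X_1),\qquad V_i=Y_1-b(x_i)-\delta,\qquad \psi_i(t)=\log(1-\kappa_i+\kappa_ie^{tV_i}).$$

Then $E\kappa_iV_i=-\delta c(x_i)$. Write $\Lambda(s,\lambda)=\Lambda^+_{x_0}(s,\lambda,\delta)=n\log Ee^{s\psi_0(\lambda)}$. Let $\mathcal E^\eta(\delta)$ be the supremum defining $\mathcal E^+_{x_0}(\delta,\ell)$, restricted to $s\in[\eta,1]$.

**Lemma 2** We have $\mathcal E^\eta(\delta)\le\mathcal E_{x_0}^+(\delta,\ell)\le\mathcal E^\eta(\delta)+\eta\ell$. The restricted supremum is attained at some $(s,\lambda)$ with $0<\lambda<C_1\delta$.

Let $\tilde P$ make the pairs $(X_j,\epsilon_j)$ i.i.d., with density $e^{s\psi_0(\lambda)}/Ee^{s\psi_0(\lambda)}$ relative to their original law, and put $\bar\Psi=n\tilde E\psi_0(\lambda)$. Then

$$\tilde E\psi_0'(\lambda)=0,\qquad -s\bar\Psi+\min(0,\ell+\bar\Psi)\ge s\ell-\eta\ell. \tag{3}$$

*Proof.* For $s<\eta$, Lemma 1(2) gives $\Lambda(s,\lambda)\ge\Lambda(\eta,s\lambda/\eta)$. This proves the first claim.

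Let $c_0=E(\xi-2B-2\delta_0)_+^2>0$. By Lemma 1(4),

$$Ee^{s\psi_0(\lambda)}\ge1-s\lambda\delta c+\tfrac12s^2\lambda^2c_0c .$$

Take $C_1=2/(\eta c_0)$. For $s\ge\eta$, the function $\Lambda(s,\cdot)$ is nonnegative on $[C_1\delta,\infty)$, vanishes at $0$ and has negative derivative there. By compactness, $\Lambda(s,\lambda)+s\ell$ has a minimizer, and $0<\lambda<C_1\delta$. At this point $0=\partial_\lambda\Lambda=ns\tilde E\psi_0'(\lambda)$, while the derivative in $s$ is $\ell+\bar\Psi$.

If $\eta<s<1$ then $\ell+\bar\Psi=0$, and if $s=1$ then $\ell+\bar\Psi\le0$. In both cases the left side of the inequality in (3) equals $s\ell$. If $s=\eta$ then $\ell+\bar\Psi\ge0$, and the left side equals $-\eta\bar\Psi$. This is nonnegative, because convexity gives $\psi_0(\lambda)\le\lambda\psi_0'(\lambda)$. □

We keep this pair $(s,\lambda)$. The letter $\Gamma$ stands for a variable of the form $Ce^{C|\epsilon_1|}$. Since $\lambda\le C$ and $|V_i|\le C+|\epsilon_1|$, Lemma 1(1) shows that the density defining $\tilde P$ lies between $1/\Gamma$ and $\Gamma$. By the independence of $X_1$ and $\epsilon_1$ under $P$,

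$$\tilde E[\Gamma\varphi(X_1)]\le C\,E\varphi(X_1),\qquad \tilde E[\varphi(X_1)/\Gamma]\ge E\varphi(X_1)/C\qquad\text{for all }\varphi\ge0. \tag{4}$$

**Lemma 3** Let $\mathcal C'$ be a subfamily of the cell with oscillation at most $u\le1$, let $x_l\in\mathcal C'$, and put $\Delta'=\Delta_{\mathcal C'}(X_1)+u\kappa_l$. Then $\Delta'\le2$, $E\Delta'\le4uc$, and for $x_i\in\mathcal C'$

$$|\psi_i(\lambda)|\le\delta\Gamma\kappa_i,\qquad|\psi_i(\lambda)-\psi_l(\lambda)|\le\delta\Gamma\Delta'. \tag{5}$$

Moreover, for $0\le i\le m$,

$$n|\tilde E\psi_i'(\lambda)|\le C\omega\delta D,\qquad|n\tilde E\psi_i(\lambda)-\bar\Psi|\le C\omega\delta^2D. \tag{6}$$

*Proof.* The bounds on $\Delta'$ follow from the definitions. From

$$c(x_i)\big(b(x_i)-b(x_l)\big)=E\big[(\kappa_i-\kappa_l)(f(X_1)-b(x_l))\big]$$

we get $|V_i-V_l|\le2Bu$. For $0\le t\le\lambda$ we have $\psi_i'(t)=\pi V_i$ and $\psi_i''(t)=\pi(1-\pi)V_i^2$, where $\pi=\pi(\kappa_i,tV_i)$. We change first $\kappa_i$ into $\kappa_l$, and then $V_i$ into $V_l$. Lemma 1(1) gives

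$$|\psi_i'(t)|\le\Gamma\kappa_i,\qquad|\psi_i'(t)-\psi_l'(t)|+|\psi_i''(t)-\psi_l''(t)|\le\Gamma\Delta'.$$

Integrating over $[0,\lambda]$ proves (5).

Now take for $\mathcal C'$ the whole cell, with $l=0$ and $u=\omega$. Let $W=\psi_i'(t)-\psi_0'(t)$. Then

$$|EW|\le\delta|c(x_i)-c|+\int_0^tE|\psi_i''-\psi_0''|\le C\omega\delta c.$$

Also $|e^{s\psi_0(\lambda)}-1|\le e^{\lambda|V_0|}-1\le\delta\Gamma$, so $E|(e^{s\psi_0(\lambda)}-1)W|\le C\omega\delta c$. Since $Ee^{s\psi_0(\lambda)}\ge1/C$, it follows that $|\tilde EW|\le C\omega\delta c$. Taking $t=\lambda$ and using (3) gives the first part of (6). Integrating in $t$ gives the second. □

Let $\psi_{ij}$ be $\psi_i(\lambda)$ computed from the $j$-th labelled vertex instead of the first, and set

$$\Psi_i=\sum_{j=1}^n\psi_{ij},\qquad T_i=\sum_{j=1}^na_{ij}(Y_j-b(x_i)-\delta).$$

Write $\mathcal D=(X_j,\epsilon_j)_{j\le n}$ for the labelled sample. Then $E(e^{\lambda T_i}\mid\mathcal D)=e^{\Psi_i}$ for $i\geq 1$, and the law of $\mathcal D$ under $\tilde P$ has density $e^{s\Psi_0-\Lambda(s,\lambda)}$.

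**Lemma 4** We have

$$P\big(\max_{1\le i\le m}T_i\ge0\big)\le\exp\big(-\mathcal E^\eta(\delta)+C(\delta\sqrt D+\omega\delta^2D)\big).$$

*Proof.* Let $Z=\max_{1\le i\le m}(\Psi_i-\Psi_0)$. Given $\mathcal D$, the probability is at most

$$\min\Big(1,\sum_{i=1}^me^{\Psi_i}\Big)\le m^se^{s\Psi_0+sZ}.$$

The expectation of the right side is $e^{-\mathcal E^\eta(\delta)}\tilde Ee^{sZ}$.

To bound $\tilde EZ$ we use the bracketing inequality ([VW96], Theorem 2.14.2). For a finite class $\mathcal F$ with envelope $F$ and i.i.d. variables $W_j$, it states that

$$E\max_{\varphi\in\mathcal F}\Big|\sum_{j=1}^n(\varphi(W_j)-E\varphi(W_j))\Big|\le C\sqrt n\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(t,\mathcal F,L^2)}\,dt,$$

with $C$ absolute. Apply it under $\tilde P$ to the functions $\psi_i(\lambda)-\psi_0(\lambda)$. By (4) and (5), they have an envelope of norm at most $C\delta\sqrt c$. For each $u\in(0,1]$, they are covered by $Au^{-A}$ brackets of size $C\delta\sqrt{uc}$. The right side is therefore at most $C\delta\sqrt D$. Together with (6), this gives

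$$\tilde EZ\le C(\delta\sqrt D+\omega\delta^2D).$$

For the fluctuations we use Yurinskii's martingale argument [Yur74]. Let $\zeta_j=\max_i|\psi_{ij}-\psi_{0j}|$. Deleting the $j$-th term of every sum changes $Z$ by at most $\zeta_j$. Hence the increments $d_j$ of the Doob martingale of $Z$ satisfy $|d_j|\le\zeta_j+\tilde E\zeta_j$.

By (5) for the whole cell, $\zeta_1\le\delta\Gamma\Delta'$ with $E\Delta'\le4\omega c$. Also $\zeta_1\le2\lambda\max_i|V_i|$, so $e^{\zeta_1+\tilde E\zeta_1}\le\Gamma$. Using $e^y\le1+y+y^2e^{|y|}$ and (4), the conditional expectation of $e^{sd_j}$ given the past is at most

$$1+\tilde E\big[(\zeta_1+\tilde E\zeta_1)^2\Gamma\big]\le1+C\omega\delta^2c.$$

Thus $\tilde Ee^{s(Z-\tilde EZ)}\le e^{C\omega\delta^2D}$, and the lemma follows. □

**Lemma 5** There is $C_2\ge\delta_0^2$ such that, if $D\ge C_2$,

$$P\big(M\ge\delta-C_2(D^{-1/2}+\omega\delta)\big)\ge\exp\big(-\mathcal E^\eta(\delta)-\eta\ell-C(1+\delta\sqrt D+\omega\delta^2D)\big).$$

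*Proof.* For $1\le i\le m$, define a law $Q_i$ as follows. Draw $\mathcal D$ from $\tilde P$, then draw the edges of vertex $i$ with conditional density $e^{\lambda T_i-\Psi_i}$ relative to their original law. Under $Q_i$ the triples $(X_j,\epsilon_j,a_{ij})$ are i.i.d., and $a_{i1}$ has conditional mean $\pi(\kappa_i,\lambda V_i)$. Lemma 1(1) and (4)–(6) give the following under $Q_i$.

- $T_i$ has mean $n\tilde E\psi_i'(\lambda)$, of modulus at most $C\omega\delta D$, and variance at most $CD$.
- $\Psi_i$ has mean within $C\omega\delta^2D$ of $\bar\Psi$, and variance at most $C\delta^2D$. The same holds for $\Psi_0$.
- $N_i$ is binomial with mean at least $D/C$.

Put $r=C(\sqrt D+\omega\delta D)$ and

$$\mathcal G_i=\{|T_i|\le r,\ \ |\Psi_i-\bar\Psi|\le\delta r,\ \ N_i\ge D/C\}.$$

If $C$ and then $C_2$ are large enough, Chebyshev's inequality gives $Q_i(\mathcal G_i)\ge15/16$ and $\tilde P(|\Psi_0-\bar\Psi|\le\delta r)\ge3/4$. On $\mathcal G_i$ we have

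$$\hat f_i-b(x_i)=\delta+T_i/N_i\ge\delta-C_2(D^{-1/2}+\omega\delta).$$

It remains to bound $P(\bigcup_i\mathcal G_i)$ from below.

Call $i$ *ready* if $Q_i(\mathcal G_i\mid\mathcal D)\ge1/2$. This is a property of $\mathcal D$, and by Markov's inequality it fails with $\tilde P$-probability at most $1/8$. Let $\mathcal H$ be the event that at least $m/2$ vertices are ready and $|\Psi_0-\bar\Psi|\le\delta r$. A second use of Markov's inequality gives $\tilde P(\mathcal H)\ge1/2$. Hence

$$P(\mathcal H)\ge\tfrac12\exp\big(\Lambda(s,\lambda)-s\bar\Psi-\delta r\big).$$

For a ready vertex,

$$P(\mathcal G_i\mid\mathcal D)=E_{Q_i}\big(e^{\Psi_i-\lambda T_i}I(\mathcal G_i)\mid\mathcal D\big)\ge\tfrac12e^{\bar\Psi-C\delta r}.$$

Under $P$ the events $\mathcal G_i$ are independent given $\mathcal D$. As $1-e^{-y}\ge\frac12\min(1,y)$, on $\mathcal H$ we get

$$P\Big(\bigcup_i\mathcal G_i\,\Big|\,\mathcal D\Big)\ge\tfrac18\exp\big(\min(0,\ell+\bar\Psi)-C\delta r\big).$$

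Multiply this by the bound on $P(\mathcal H)$, and use (3) and $\Lambda(s,\lambda)+s\ell=-\mathcal E^\eta(\delta)$. □

**Theorem 1 (Exact exponent on a cell)** Let $k$ and $p$ be arbitrary and $|f|\le B$. Suppose that $\{x_0,x_1,\dots,x_m\}$ is an $(\omega,A)$-cell and $D=nc(x_0)\ge1$. Then for $0<\delta\le\delta_0$ and $0<\eta<1$,

$$\big|\log P(M\ge\delta)+\mathcal E_{x_0}(\delta,\log m)\big|\le\eta\log m+C\big(1+\delta\sqrt D+\omega\delta^2D\big),$$

where $C$ depends only on $\eta,A,B,\delta_0$.

*Proof.* If $N_i=0$ or $\hat f_i-b(x_i)\ge\delta$, then $T_i\ge0$. Lemmas 2 and 4, applied with both signs, therefore give the upper bound on $P(M\ge\delta)$.

For the lower bound we may assume that $\mathcal E_{x_0}=\mathcal E_{x_0}^+$ at $(\delta,\ell)$. Put $\delta'=\delta+2C_2(D^{-1/2}+\omega\delta)$.

Suppose first that $\delta'\le2\delta$. Then $D\ge C_2$ and $\delta'-C_2(D^{-1/2}+\omega\delta')\ge\delta$, so Lemma 5 at $\delta'$ bounds $P(M\ge\delta)$ from below. Let $(s,\lambda)$ be optimal for $\mathcal E^\eta(\delta')$. On $[\delta,\delta']$, the derivative of $\Lambda_{x_0}^+(s,\lambda,\cdot)$ has modulus $ns\lambda E[\pi F_s]/EF_s\le C\delta D$. Therefore

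$$\mathcal E^\eta(\delta')\le\mathcal E^\eta(\delta)+C\delta D(\delta'-\delta)\le\mathcal E_{x_0}(\delta,\ell)+C(\delta\sqrt D+\omega\delta^2D),$$

which proves the claim.

Suppose next that $\delta'>2\delta$. Then $\delta^2D\le2C_2(\delta\sqrt D+\omega\delta^2D)$. Since $D/2\le EN_1\le2D$,

$$P(1\le N_1\le16D)\ge1-e^{-1/2}-\tfrac18\ge\tfrac14 .$$

Given the positions and edges, $\hat f_1$ is Gaussian with variance $1/N_1$. So

$$P(M\ge\delta)\ge\tfrac14P(\xi\ge4\delta\sqrt D)\ge e^{-C(1+\delta^2D)}.$$

This suffices because $\mathcal E_{x_0}\ge0$. □

**Corollary 1 (One vertex)** Let $c(x)>0$, and define

$$I_x(\delta)=\min_\pm\sup_{\lambda\ge0}\Big\{\lambda\delta-\log\frac{E[k(x,X_1)e^{\pm\lambda(Y_1-b(x))}]}{c(x)}\Big\},\qquad \Pi=\big(1-c(x)+c(x)e^{-I_x(\delta)}\big)^n.$$

For all $\delta>0$,

$$P(|\hat f_{GNW}(x)-b(x)|\ge\delta)\le2\Pi\le2\exp\Big(-nc(x)\big(1-e^{-\delta^2/(2B^2+2)}\big)\Big).$$

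If $D(x)\ge1$ and $\delta\le\delta_0$, the probability is at least $\Pi\,e^{-C(1+\delta\sqrt{D(x)})}$, with $C$ depending only on $B$ and $\delta_0$.

*Proof.* By Lemma 1(2), $s=1$ is optimal when $\ell=0$, so $\mathcal E_x(\delta,0)=-\log\Pi$. The first inequality is the Chernoff bound for $T_1$, with both signs. Hoeffding's lemma gives $I_x(\delta)\ge\delta^2/(2B^2+2)$, and hence the second inequality. The lower bound is Theorem 1 with $m=1$, $\omega=0$, $A=1$ and $\eta=1/2$. □

**Corollary 2 (Random vertices, fixed kernel)** Let $p$ have compact support $J$. Let $k=\alpha_nk_0$ with $0<\alpha_n\le1$, where $k_0$ is a fixed Hölder continuous kernel and $\inf_{x\in J}Ek_0(x,X_1)>0$. Let $x_1,\dots,x_m$ be i.i.d. with density $p$. If $\delta=\delta_n\le\delta_0$, $S=n\alpha_n\delta^2\to\infty$ and $\log m=O(S)$, then

$$\log P(M\ge\delta)=-\inf_{x\in J}\mathcal E_x(\delta,\log m)+o(S).$$

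*Proof.* Let $\beta$ be the Hölder exponent, and fix a small $t>0$. Any finite family of points of $J$ in a ball of radius $t$ is a $(Ct^\beta,A)$-cell, with $C,A$ independent of $t$ and $n$.

For the upper bound, cover $J$ by finitely many such balls with centres in $J$. Condition on the $x_i$, apply Theorem 1 in each occupied ball, and sum, using that $\mathcal E_x(\delta,\cdot)$ is nonincreasing.

For the lower bound, take $x\in J$ at which $\mathcal E_x$ is within $1$ of the infimum. By compactness, the ball of radius $t$ around $x$ has mass at least some $\mu_t>0$ independent of $x$. With probability at least $\mu_t/2$, it contains at least $m\mu_t/2$ of the $x_i$. Apply Theorem 1 to these vertices, and use that $\mathcal E_x(\delta,\cdot)$ is $1$-Lipschitz.

In both bounds the error is at most $\eta\log m+C_\eta t^\beta S+o(S)$. Let $t\to0$ and then $\eta\to0$. □

### Remarks

**Remark 1 (Comparison with (1))** For $\delta<3B$, Corollary 1 gives the bound $2\exp(-nc(x)\delta^2/(10B^2+10))$. So $D(x)\to\infty$ is enough under Gaussian noise, which answers the question in [Gjo23]. This one-vertex upper bound is elementary. The work in Theorem 1 lies in the dependence on $m$ and in a lower bound that is uniform over models.

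**Remark 2 (General families of positions)** If the positions are split into $N$ cells, then $P(M\ge\delta)$ lies between the largest of the $N$ cell probabilities and $N$ times that value. For a general kernel, Theorem 1 therefore determines the exponent only up to an additional $\log N$. The next section closes this gap for convolution kernels, where $\log N$ can be of leading order.

## 3 Kernels with a shrinking bandwidth

In this section we find the exponent of the maximum error over a cube of latent space. Lemma 6 makes Theorem 1 explicit on a cube much smaller than the bandwidth, and Theorem 2 combines the small cubes. The parameters $m,\alpha,h,\delta$ may depend on $n$. We assume the following.

- **(A1)** $k(x,z)=\alpha K((x-z)/h)$, with $0<\alpha\le1$ and $h\to0$. The fixed even function $K:\mathbb R^d\to[0,1]$ vanishes outside the unit ball, and $\int K>0$. For some $\beta>0$, $\int\sup_{|y|<t}|K(u+y)-K(u)|\,du=O(t^\beta)$ as $t\to0$.
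- **(A2)** The functions $f$ and $p$ are fixed and continuous, $|f|\le B$, and $p>0$ on $J=[0,1]^d$.
- **(A3)** The $x_i$ are i.i.d., with a fixed density on $J$ bounded above and below by positive constants.

Assumption (A1) allows Hölder kernels and the indicator of a ball. Uniformly on $J$, we have $D(x)=(1+o(1))\,n\alpha h^dp(x)\int K$. From now on,

$$D=\inf_{x\in J}D(x),\qquad S=D\delta^2,\qquad L=\log m,\qquad L_1=\min(L,\log h^{-d}),\qquad L_2=L-L_1 .$$

Define

$$g_\alpha(s,\lambda,\delta)=\frac{\int E\big[1-F_s(\alpha K(u),\lambda(\xi-\delta))\big]du}{\alpha\int K},\qquad G_\alpha(s,\delta)=\sup_{\lambda\ge0}g_\alpha(s,\lambda,\delta), \tag{7}$$

$$R(\delta)=\sup_{0\le s\le1}\{D\,G_\alpha(s,\delta)-sL_2\}-L_1 .$$

By Lemma 1(2), $G_\alpha$ is nondecreasing in $s$, so

$$0\le G_\alpha(s,\delta)\le G_\alpha(1,\delta)=1-e^{-\delta^2/2}\le\delta^2/2 .$$

The two reductions of Lemma 2 remain valid. By monotonicity, restricting $\sup_s\{DG_\alpha(s,\delta)-s\ell\}$ to $s\ge\eta$ changes it by at most $\eta\ell$. For $s\ge\eta$, Lemma 1(4) lets us restrict (7) to $\lambda\le C_1\delta$.

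We work in the regime

$$0<\delta\le\delta_0,\qquad S\to\infty,\qquad L=O(S). \tag{8}$$

**Lemma 6** Assume (A1), (A2) and (8). Let $\mathcal C\subset J$ be a cube of side at most $h/S$, and let $x\in\mathcal C$. Consider $m'$ unlabelled vertices at fixed positions in $\mathcal C$, where $1\le m'\le m$, and let $M_{\mathcal C}$ be their maximum error. Then, uniformly in these choices,

$$\log P(M_{\mathcal C}\ge\delta)=-\sup_{0\le s\le1}\{D(x)G_\alpha(s,\delta)-s\log m'\}+o(S).$$

The same formula holds if $n$ is replaced by $(1+o(1))n$, and $p$ by a density which, within distance $h$ of $\mathcal C$, equals $p$ times a constant $1+o(1)$.

*Proof.* By (A1) and (A2), a finite subset of a cube of side $th$ in $J$ has oscillation $O(t^\beta)$ for small $t$. Subdividing $\mathcal C$ shows that its finite subsets are $(\omega,A)$-cells, with $\omega\to0$ and $A$ fixed. Since $\eta$ is arbitrary, Theorem 1 gives

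$$\log P(M_{\mathcal C}\ge\delta)=-\mathcal E_x(\delta,\log m')+o(S).$$

Fix $\eta$, and let $s\in[\eta,1]$ and $\lambda\le C_1\delta$. Write $F_s(\kappa,w)=1+s\kappa w+\chi(\kappa,w)$. By Lemma 1(3),

$$|\chi|\le C\kappa w^2e^{2|w|},\qquad|\partial_w\chi|\le C\kappa|w|e^{2|w|}.$$

By the definitions of $b(x)$ and $g_\alpha$,

$$e^{\Lambda_x^\pm/n}-1=-s\lambda\delta c(x)+\int E\chi\big(k(x,z),\lambda[\xi\pm(f(z)-b(x))-\delta]\big)\,p(z)\,dz,$$

$$-c(x)g_\alpha=-s\lambda\delta c(x)+\int E\chi\big(k(x,z),\lambda[\xi-\delta]\big)\,\frac{c(x)}{\alpha h^d\int K}\,dz .$$

Uniformly for $x\in J$ and $|z-x|\le h$, we have $f(z)-b(x)=o(1)$ and $p(z)=(1+o(1))c(x)/(\alpha h^d\int K)$. Thus both expressions are $O(\delta^2c(x))$, and they differ by $o(\delta^2c(x))$. As $c(x)\to0$ and $D(x)=O(D)$,

$$\Lambda_x^\pm(s,\lambda,\delta)=-D(x)g_\alpha(s,\lambda,\delta)+o(S).$$

The restrictions on $s$ and $\lambda$ cost at most $\eta L=O(\eta S)$ in each supremum. Letting $\eta\to0$ proves the formula.

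In the modified model, $b$ and the oscillations on $\mathcal C$ are unchanged, and $D(x)$ is multiplied by $1+o(1)$. The same proof applies, and the supremum changes by $o(S)$. □

**Theorem 2 (Exact exponent of the maximum error)** Assume (A1)–(A3) and (8). Then

$$\log P(M\ge\delta)=-R(\delta)_++o(D\delta^2).$$

If $\limsup R(\delta)/(D\delta^2)<0$, then $P(M\ge\delta)\to1$.

*Proof.* **Upper bound.** Condition on the $x_i$. Partition $J$ into at most $(2S/h)^d$ cubes of side at most $h/S$. Let $m_1,\dots,m_N$ be the numbers of unlabelled vertices in the occupied cubes. Then $N\le e^{L_1+o(S)}$, and by concavity $\sum_rm_r^s\le N^{1-s}m^s$. Lemma 6 gives, uniformly in $s\in[0,1]$,

$$P(M\ge\delta)\le\sum_{r=1}^Nm_r^s\,e^{-DG_\alpha(s,\delta)+o(S)}\le\exp\big(L_1+sL_2-DG_\alpha(s,\delta)+o(S)\big).$$

Optimize in $s$, and use also the trivial bound $1$.

**Lower bound: choice of cubes.** Let $\tau=\max(\sqrt h,1/S)$. Then $\tau\to0$, $\tau/h\to\infty$ and $\log(1/\tau)=o(S)$. Let $J'\subset J$ be a cube of side $\tau$ containing a minimizer of $p$ on $J$. On $J'$ we have $D(x)=(1+o(1))D$.

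Inside $J'$, choose $N\ge(\tau/h)^d/C$ cubes of side $h/S$ at mutual distances greater than $2h$. The number of $x_i$ in each is binomial, with mean at least $\mu=m(h/S)^d/C$. Call a cube *full* if this number is at least $\lceil\mu/2\rceil$. Note that $\log\lceil\mu/2\rceil\ge L_2-o(S)$.

The Paley-Zygmund inequality shows that a variable $W\ge0$ with $\operatorname{Var}W\le EW$ satisfies

$$P(W\ge EW/2)\ge\tfrac18\min(1,EW). \tag{9}$$

So the number $\nu$ of full cubes satisfies

$$E\nu\ge\tfrac18N\min(1,\mu)\ge e^{L_1-o(S)}.$$

Increasing functions of distinct multinomial counts are negatively correlated [JP83], so $\operatorname{Var}\nu\le E\nu$. By (9), the event $\{\nu\ge E\nu/2\}$ has probability at least $e^{-o(S)}$. By Chebyshev's inequality, its probability tends to $1$ if $E\nu\to\infty$. We now fix positions $x_i$ in this event.

**Lower bound: revealing the sample.** Let $W_1,\dots,W_\nu$ be the closed $h$-neighbourhoods of the full cubes. They are disjoint, and their total $p$-mass is at most $C\tau^d$. Put $y=e^2Cn\tau^d$. By the Chernoff bound, they contain more than $y$ labelled vertices with probability at most $e^{-y}$. Here $y=o(n)$. Also $y/S\to\infty$, because $S=O(nh^d)$.

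Visit the full cubes in turn. At step $r$, reveal which labelled vertices lie in $W_r$, with their positions, noises and edges to the vertices of the $r$-th cube. This determines the errors in that cube.

Given the earlier steps, the unrevealed labelled vertices are i.i.d., with density $p$ conditioned on avoiding $W_1\cup\dots\cup W_{r-1}$. As long as at most $y$ vertices have been revealed, the last part of Lemma 6 applies. The conditional probability of an error of size at least $\delta$ in the $r$-th cube is then at least

$$q=\exp\big(-R(\delta)-L_1-o(S)\big).$$

Consequently

$$P(M<\delta\mid x_1,\dots,x_m)\le(1-q)^\nu+e^{-y}\le\exp\big(-e^{-R(\delta)-o(S)}\big)+e^{-y}. \tag{10}$$

Since $R(\delta)\le S/2$ and $y/S\to\infty$, the conditional probability of $\{M\ge\delta\}$ is at least $e^{-R(\delta)_+-o(S)}$. Multiplying by $P(\nu\ge E\nu/2)$ proves the first assertion.

Finally, suppose that $\limsup R(\delta)/S<0$. Since $L_1\ge-R(\delta)$, we have $E\nu\to\infty$. The right side of (10) tends to $0$, which proves the second assertion. □

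For small deviations the exponent has a closed form. Put $\rho_n=\alpha\int K^2/\int K\in(0,1]$.

**Corollary 3 (Moderate deviations)** Under the assumptions of Theorem 2, suppose that $\delta\to0$, and let $a=D\delta^2/2$. Then, up to $o(a)$, $R(\delta)$ equals

$$\sup_{0<s\le1}\Big\{\frac{sa}{1-\rho_n+s\rho_n}-sL_2\Big\}-L_1=\begin{cases}a-L&\text{if }(1-\rho_n)a\ge L_2,\\[4pt] \dfrac{\big(\sqrt a-\sqrt{(1-\rho_n)L_2}\big)_+^2}{\rho_n}-L_1&\text{otherwise.}\end{cases} \tag{11}$$

*Proof.* For $s\ge\eta$ and $\lambda\le C_1\delta$, Lemma 1(3) and Taylor's formula give, uniformly in $\alpha$,

$$g_\alpha(s,\lambda,\delta)=s\lambda\delta-\tfrac12s(1-\rho_n+s\rho_n)\lambda^2+O(\delta^3).$$

The quadratic is largest at $\lambda=\delta/(1-\rho_n+s\rho_n)\le\delta/\eta\le C_1\delta$. Hence

$$G_\alpha(s,\delta)=\frac{s\delta^2}{2(1-\rho_n+s\rho_n)}+O(\delta^3).$$

Both $G_\alpha$ and this leading term are nondecreasing in $s$, so restricting to $s\ge\eta$ costs $O(\eta a)$. Let $\eta\to0$.

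The expression in braces in (11) is concave in $s$, with derivative $a(1-\rho_n)/(1-\rho_n+s\rho_n)^2-L_2$. Evaluating it at the zero of this derivative, or at the appropriate end of $(0,1]$, gives the right side. □

### Remarks

**Remark 3 (When the union bound is sharp)** The choice $s=1$ in $R(\delta)$ gives $D(1-e^{-\delta^2/2})-\log m$, which is the union bound built from the exact one-vertex exponent. It is the first case of (11). In the second case, the value in (11) is strictly larger than $a-L$. No sharpening of (1) followed by a union bound can therefore give Theorem 2.

**Remark 4 (Scope)** Theorem 2 gives the logarithm of the probability to leading order. It does not give the prefactor or a limit distribution for $M$.

## 4 Size of the maximum error

In this section we locate the point where $R$ changes sign, which by Theorem 2 is the typical value of $M$. We extend (7) to $\alpha=0$ by $g_0(s,\lambda,\delta)=s(1-e^{\lambda^2/2-\lambda\delta})$, so that $G_0(s,\delta)=s(1-e^{-\delta^2/2})$. For $\gamma>0$, $\theta\in(0,1]$ and $\alpha_0\in[0,1]$, define

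$$r(\delta)=\sup_{0\le s\le1}\{\gamma G_{\alpha_0}(s,\delta)-s(1-\theta)\}-\theta,\qquad \delta_*=\inf\{\delta>0:r(\delta)\ge0\},$$

with $\inf\emptyset=\infty$.

**Lemma 7** We have $\delta_*\ge\sqrt{2\theta/\gamma}$. Moreover, $r(\delta)<0$ for $\delta<\delta_*$ and $r(\delta)>0$ for $\delta>\delta_*$.

*Proof.* The first claim follows from $G_{\alpha_0}\le\delta^2/2$. For the rest, it suffices to show that $r(\delta)\ge0$ implies $r(\delta+t)>0$ for all $t>0$.

For fixed $(s,\lambda)$ we can write $g_{\alpha_0}(s,\lambda,\delta)=E\,H(\xi-\delta)$. Here $H$ is continuous and nonincreasing, with $H(0)=0$. Also $H\le1$, because $F_s(\kappa,w)\ge1-\kappa$.

If $r(\delta)\ge0$, every pair $(s,\lambda)$ close enough to optimal has $g_{\alpha_0}\ge g_*=\theta/(2\gamma)$. Choose $v_0>0$ with $P(\xi-\delta<-v_0)\le g_*/2$. Then $H(-v_0)\ge g_*/2$, and

$$g_{\alpha_0}(s,\lambda,\delta+t)-g_{\alpha_0}(s,\lambda,\delta)=\int P(v<\xi-\delta<v+t)\,(-dH(v))\ge\frac{g_*}2\min_{-v_0\le v\le0}P(v<\xi-\delta<v+t).$$

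The last quantity is positive and does not depend on $(s,\lambda)$. Hence $r(\delta+t)>r(\delta)\ge0$. □

**Theorem 3 (Exact size of the maximum error)** Assume (A1)–(A3). Suppose that $m\to\infty$, $L_1/L\to\theta\in(0,1]$ and $\alpha\to\alpha_0\in[0,1]$. Put $\rho=\alpha_0\int K^2/\int K$.

1. If $D/\log m\to\infty$, then $M/\sqrt{2\log m/D}\to\Phi(\theta,\rho)$ in probability, with $\Phi$ as in (2).
2. If $D/\log m\to\gamma\in(0,\infty)$, then $M\to\delta_*\in(0,\infty]$ in probability. If $\alpha_0=0$ or $\theta=1$, which is always the case when $m\le n$, then
$$\delta_*=\sqrt{2\log\frac{\gamma}{\gamma-1}}\quad\text{for }\gamma>1,\qquad\delta_*=\infty\quad\text{for }\gamma\le1.$$

*Proof.* For part 1, take $\delta=y\sqrt{2L/D}$ with $y>0$ fixed. Then (8) holds and $\delta\to0$. We apply Corollary 3 and pass to the limit, first on $s\in[\eta,1]$ and then letting $\eta\to0$. This gives

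$$\frac{R(\delta)}L\ \longrightarrow\ \sup_{0<s\le1}\Big\{\frac{sy^2}{1-\rho+s\rho}-\theta-s(1-\theta)\Big\}. \tag{12}$$

Define

$$y_*^2=\inf_{0<s\le1}\frac{(\theta+s(1-\theta))(1-\rho+s\rho)}s=\theta\rho+(1-\theta)(1-\rho)+\inf_{0<s\le1}\Big\{\frac{\theta(1-\rho)}s+s(1-\theta)\rho\Big\}.$$

The limit in (12) is positive if $y>y_*$. If $y<y_*$, it is at most $-(1-y^2/y_*^2)\theta<0$. By Theorem 2, $M/\sqrt{2L/D}\to y_*$ in probability.

If $\rho\le\theta$, the last infimum is attained at $s=1$, and $y_*=1$. If $\rho>\theta$, it equals $2\sqrt{\theta\rho(1-\theta)(1-\rho)}$. In both cases $y_*=\Phi(\theta,\rho)$.

For part 2, fix $\delta>0$, so that (8) holds. We have

$$\frac{1-F_s(\alpha K,w)}\alpha=-sK(e^w-1)\int_0^1\big(1+t\alpha K(e^w-1)\big)^{s-1}dt,$$

and the right side is at most $Ke^{2|w|}$ in modulus. By dominated convergence, $g_\alpha(s,\lambda,\delta)$ is continuous in $(\alpha,s,\lambda)$ on the compact set $[0,1]\times[\eta,1]\times[0,C_1\delta]$. Letting $\eta\to0$, we obtain $R(\delta)/L\to r(\delta)$. Theorem 2 and Lemma 7 now give $M\to\delta_*$.

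If $\alpha_0=0$ or $\theta=1$, then $r(\delta)\ge0$ is equivalent to $\gamma(1-e^{-\delta^2/2})\ge1$, which gives the stated value. Finally, suppose that $m\le n$ and $\alpha_0>0$. Then $D=O(\log n)$ forces $h^d=O(\log n/n)$, so $\theta=1$. □

### Remarks

**Remark 5 (The phase transition)** The number $\rho$ is the share of the variance at a vertex that comes from the labelled sample. The share $1-\rho$ comes from its own edges. The formula for $\Phi$ has the form of the ground state energy of Derrida's two-level generalized random energy model ([Der85], [BK04]), with regions of size $h$ as the first level and vertices as the second. For $\rho=1$ the edges are determined by the positions, and $\Phi=\sqrt\theta$ is the classical constant of Section 1.1 when $m\ge h^{-d}$.

As an example, take $d=1$, $K(u)=(1-u^2)_+$, $\alpha=1$, $m=n$ and $h=n^{-1/3}$. Then $\theta=1/3$, $\rho=4/5$ and $\Phi=(2+\sqrt2)/\sqrt{15}\approx0.88$.

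**Remark 6 (Logarithmic degrees)** Part 2 is a limit theorem of the type of Erdős and Rényi [ER70]. In this regime each prediction is consistent by Corollary 1, but the predictions are not uniformly consistent, however large $\gamma$ is.

**Remark 7 (Estimating $f$)** By (A1) and (A2), $\sup_J|b-f|\to0$. Part 2 therefore holds for $\max_i|\hat f_i-f(x_i)|$ as well. So does part 1 if $f$ is Hölder of order $\beta'$ and $h^{\beta'}=o(\sqrt{\log m/D})$.
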